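\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ex}[Th]{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Efficient, Anonymous and Weakly Strategy-Proof Random Assignment\\ with Closing Projects and Arbitrary Ex-Post Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Students with strict preferences are to be assigned to projects, and the assignment must belong to a publicly known, finite, non-empty set. Nothing else is assumed about this set. Projects may close when they miss a minimum quota, have prerequisites, or be subject to overlapping distributional constraints. We prove that there is always a random assignment mechanism which is ordinally efficient among lotteries over feasible assignments, weakly strategy-proof, and anonymous among students whom the constraints treat alike. It also gives every student her best feasible project with positive probability. Two examples mark the limits of the theorem. Anonymity cannot in general be replaced by envy-freeness. And the theorem fails, already for two students, if arbitrary linear constraints may be placed on probabilities rather than on realised assignments. The result is an existence theorem, and we do not claim that the mechanism can be computed efficiently.
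\end{abstract}

\section{Introduction}

A department assigns students to group projects, and each project needs a minimum number of participants. \citet{bojko} studies the case in which every project must run. He extends the Probabilistic Serial (PS) mechanism of \citet{bm} and shows that it remains ordinally efficient, envy-free and weakly strategy-proof. He also shows that the three properties can be incompatible when the quotas are not integers. He names closing projects, prerequisites and preferences over peers as directions for further work.

These features change the problem considerably. When a project may close, one student's wish to join it creates an obligation for others. The feasible random assignments are then no longer described by their row and column sums. The standard mechanisms can still be defined, but each lacks one of the basic properties. Serial dictatorship does not treat equals equally. Random Priority is not ordinally efficient. Eating algorithms are efficient and symmetric under very general constraints \citep{balbuzanov,azizbrandl}, but a student may obtain a stochastically dominating lottery by misreporting.

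We ask for which constraints ordinal efficiency, weak strategy-proofness and anonymity can be combined. The answer is: for all of them, provided that preferences are strict and that the constraints are imposed on realised assignments. Theorem~\ref{th:main} gives such a mechanism for every finite non-empty set of feasible deterministic assignments. Anonymity is required among students who are interchangeable in the constraints. With closing projects and no prerequisites, this means all students.

The mechanism is not an eating algorithm. It reads a report in three stages. The first stage uses only first choices. It raises weights on the students until each of them receives her first choice in some assignment of maximum weight. It then mixes these assignments with probabilities of very different orders of magnitude, so that a false first choice always lowers the probability of the true one. The second stage elicits second choices and uses small amounts of first-choice probability as a means of payment. At this point two thresholds of each student's ranking are known. The third stage makes any further change of report either irrelevant to her or move her probabilities at these two thresholds in opposite directions. The rest of the lottery can then be chosen for efficiency alone.

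We also show where the result stops. For some sets of feasible assignments, no ordinally efficient and weakly strategy-proof mechanism is envy-free (Proposition~\ref{prop:envy}). If feasibility is instead a polytope of fractional assignments, even equal treatment of equals can be unattainable (Proposition~\ref{prop:fractional}). The distinction between integral and fractional constraints, which \citet{bojko} found for quotas, therefore matters far beyond quotas.

The theorem concerns the compatibility of axioms, and its fairness guarantee is modest. Some first-choice probabilities are extremely small, and some incentives rest on very small differences. The mechanism is not neutral between projects, and it does not reduce to PS in the classical problem.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:mech} states the theorem and defines the mechanism. Section~\ref{sec:limits} gives the two impossibility results, Section~\ref{sec:ext} treats bundles and peers, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

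\section{Related Literature}\label{sec:lit}

The known weakly strategy-proof extensions of PS rely on matroid-like constraints. \citet{bckm} extend PS to hierarchies of upper quotas. \citet{fsz18,fsz19} treat submodular constraints on the supply of objects. \citet{bojko} and \citet{st} treat minimum quotas which must be met. \citet{nguyen} gives conditions on supply, including some beyond polymatroids, under which truthful reporting is optimal for a given utility function once capacities are large. Our result needs neither a structural condition nor a large market. In exchange, it gives anonymity where these papers give forms of envy-freeness.

The closest work in generality is that of \citet{balbuzanov} and \citet{azizbrandl}. Their eating rules are ordinally efficient and treat equals equally under essentially arbitrary constraints, but they are not weakly strategy-proof. \citet{ass} prove that ordinal efficiency, within-type envy-freeness and weak strategy-proofness are incompatible under distributional constraints imposed on fractional assignments. Other impossibility theorems involving weak strategy-proofness rely on indifferences \citep{ks,bbeg} or on comparing multi-unit allocations object by object \citep{kojima,ak}. Neither feature is present here.

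Closing projects were studied by \citet{mt}, who adapt serial dictatorship to them. \citet{cfp} study the complexity of Pareto optimality and popularity in that model. Both papers concern deterministic assignments. We know of no earlier anonymous, ordinally efficient and weakly strategy-proof mechanism for closing projects.

Several ingredients of our construction have familiar relatives. Raising weights uniformly and freezing them when a constraint binds is the dual ascent of primal--dual algorithms, as in \citet{jv}. Multiplying the probability of an outcome by report-dependent factors is the form of the exponential mechanism \citep{mctalwar}. Trading probability in place of money goes back to \citet{hz}. The last step in the proof of Proposition~\ref{prop:fractional} follows the pattern of the cardinal impossibility theorems of \citet{zhou} and \citet{schummer}.

\section{The model}\label{sec:model}

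There is a set $N=\{1,\dots,n\}$ of students and a finite set $P$ of projects. Student $i$ has a strict ranking $\succ_i$ of $P$. An assignment is a map $\mu:N\to P$. A \emph{market} is a triple $(N,P,\D)$, where $\D$ is any non-empty set of assignments, called feasible. The set $\D$ is publicly known and does not depend on the reports.

\begin{Ex}
Let $l(p)\le u(p)$ be integer quotas. The model of \citet{bojko} requires $l(p)\le|\mu^{-1}(p)|\le u(p)$ for every project $p$. With \emph{closing projects}, $\mu^{-1}(p)$ may also be empty. \emph{Prerequisites} forbid certain student--project pairs. \emph{Distributional constraints} bound the number of students that a project takes from each of several groups, which may overlap. Any combination of these rules defines a market, as long as some assignment satisfies it.
\end{Ex}

Two students have the same \emph{type} if exchanging their projects maps $\D$ onto itself. This is an equivalence relation. Every permutation of $N$ that preserves types maps $\D$ onto itself.

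A \emph{lottery} $\lambda$ is a probability distribution on $\D$. We write $\lambda_i(p)$ for the probability that student $i$ receives $p$, and $\lambda_i(Q)$ for the probability that she receives a project in $Q\subseteq P$. A \emph{mechanism} $\Phi$ maps each profile $\succ\,=(\succ_i)_{i\in N}$ to a lottery. Thus every realised assignment satisfies the constraints exactly.

\subsection{Efficiency, incentives and fairness}

The distribution $\lambda_i'$ \emph{strictly dominates} $\lambda_i$ for $\succ_i$ if the two differ and $\lambda'_i(Q)\ge\lambda_i(Q)$ for every upper contour set $Q$ of $\succ_i$.

\begin{Def}
A mechanism $\Phi$ is
\begin{enumerate}
\item \emph{ordinally efficient} if at no profile is there a lottery which strictly dominates $\Phi(\succ)$ for some students and leaves the distributions of the others unchanged;
\item \emph{weakly strategy-proof} if $\Phi_i(\succ_i',\succ_{-i})$ never strictly dominates $\Phi_i(\succ)$ for $\succ_i$;
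\item \emph{anonymous} if permuting the reports of students of the same type permutes the outcome in the same way;
\item \emph{envy-free} if $\Phi_i(\succ)$ equals or strictly dominates $\Phi_j(\succ)$ for $\succ_i$ whenever $i$ and $j$ have the same type.
\end{enumerate}
\end{Def}

Anonymity implies \emph{equal treatment of equals}: students with the same type and the same report receive the same distribution. The \emph{first choice} $f_i$ of student $i$ is her best project among those which she receives in at least one feasible assignment.

The next example shows why eating is not enough. All quotas are integers, but some students leave fractional quotas to the others. This brings back the manipulation that \citet{bojko} found for non-integer quotas.

\begin{Ex}
Projects $a,b,c$ take exactly one student each and $d$ takes exactly two. Students $1,2$ are eligible for $a,b,c$, and students $3,4,5$ for $a,c,d$. The rankings of eligible projects are
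\[
1: abc,\qquad 2: bca,\qquad 3,4: adc,\qquad 5: cda.
\]
Let each student eat her best project for as long as the shares eaten can be completed to a lottery. Students $3,4,5$ share one seat in $\{a,c\}$, so they move to $d$ at time $1/3$. Student $1$ receives $a,b,c$ with probabilities $(1/3,1/3,1/3)$. If she reports $bac$, a third of $a$ is still there when $b$ runs out. She then receives $(1/3,1/2,1/6)$, which strictly dominates her truthful outcome.
\end{Ex}

\section{A mechanism for arbitrary constraints}\label{sec:mech}

\begin{Th}\label{th:main}
For every market $(N,P,\D)$ there is a mechanism, defined on all profiles of strict rankings, which
\begin{enumerate}
\item is ordinally efficient;
\item is weakly strategy-proof;
\item is anonymous;
\item gives every student her first choice with positive probability.
\end{enumerate}
\end{Th}

\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

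The rest of this section defines the mechanism. It has three positive parameters $\delta,\varepsilon,\eta$, one for each stage. They depend only on the market and are chosen sufficiently small, in this order.

\subsection{First choices}

Let $f=(f_i)_{i\in N}$ be the reported first choices. For $\mu\in\D$ put
\[
H(\mu)=\{i\in N:\mu(i)=f_i\},\qquad W=\max_{\mu\in\D}|H(\mu)|\ge 1.
\]
A clock starts at $t=1$. The weight of each student equals $t$ until she is \emph{frozen}, and stays constant afterwards. The \emph{value} of $\mu$ is the total weight of $H(\mu)$. As soon as this value equals $W$, we call $\mu$ \emph{tight} and freeze every student in $H(\mu)$. Some assignments are tight at $t=1$.

No value ever exceeds $W$. Every student belongs to some $H(\mu)$, so she is frozen at some time $w_i\le W$, which is also her final weight. Let $\T$ be the set of assignments which become tight. The \emph{date} of $\mu\in\T$ is the time at which it does so, namely $\max_{i\in H(\mu)}w_i$. Student $i$ receives $f_i$ in some tight assignment of date $w_i$, and in none of an earlier date.

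Let $1=t_0<t_1<\dots<t_R$ be all the freezing times that occur at any profile of first choices. At the profile $f$, let $k_r$ be the number of students frozen at $t_r$. With $M=n+2$, put
\begin{equation}\label{eq:exponents}
e_0=0,\qquad e_r=W M^{R+1}+\sum_{q=0}^{r-1}(k_q+1)M^{R-q}\quad(1\le r\le R+1).
\end{equation}
Let $\lambda^1$ be the lottery on $\T$ which gives each assignment of date $t_r$ a probability proportional to $\delta^{e_r}$. Write $x^1_i(f)=\lambda^1_i(f_i)$. The more students are frozen early, the less likely all later assignments become.

\begin{Ex}
There are three students. Project $a$ either closes or takes all three, and projects $b,c,d$ take at most one each. Let $f=(a,b,c)$. Then $W=2$, and $(d,b,c)$ is tight at date $1$. The weight of student $1$ rises until $(a,a,a)$ becomes tight at date $2$. The lottery $\lambda^1$ puts most of its mass on $(d,b,c)$ and the rest on $(a,a,a)$.
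\end{Ex}

\begin{Lemma}\label{lem:first}
For all sufficiently small $\delta$, the following hold at every $f$.
\begin{enumerate}
\item $x^1_i(f)>0$ for all $i$.
\item Let $\lambda$ be a lottery on $\T$, and let $\lambda'$ be any lottery with $\lambda'_i(f_i)\ge\lambda_i(f_i)$ for all $i$. Then $\lambda'$ is a lottery on $\T$ and all these inequalities are equalities.
\item Let $f'$ differ from $f$ exactly in the first choice of student $i$. If $\lambda'$ is any lottery with $\lambda'_j(f'_j)=x^1_j(f')$ for all $j$, then $\lambda'_i(f_i)<x^1_i(f)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Appendix~\ref{app:first}.
\end{proof}

Part 3 says that a false first choice is costly however the later stages complete the lottery.

\subsection{Second choices}

Fix $f$, and hence $\T$. A student is \emph{settled} if she receives her first choice in every assignment in $\T$. The \emph{second choice} $s_i$ of an unsettled student is her best project in $\{\mu(i):\mu\in\T\}\setminus\{f_i\}$.

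\begin{Def}
Let $S$ be a set of unsettled students whose second choices are given. A \emph{state} for $S$ is a pair $\sigma=(x,g)\in\mathbb{R}^N\times\mathbb{R}^S$. We call $g_j$ the \emph{guarantee} of student $j$. Let $X(\sigma)$ be the set of lotteries $\lambda$ on $\T$ such that
\[
\lambda_j(f_j)=x_j\quad(j\in N),\qquad \lambda_j(s_j)\ge g_j\quad(j\in S).
\]
The state is \emph{feasible} if $X(\sigma)\neq\emptyset$. In that case we put
\[
h_{ip}(\sigma)=\max_{\lambda\in X(\sigma)}\lambda_i(\{f_i,p\}).
\]
\end{Def}

The second stage goes through the possible second choices in a fixed order. Students who name the current project are guaranteed about as much of it as remains possible. They pay with a little first-choice probability, which deters a student from falsely naming an early project. They are also given a small bonus, which deters a student from falsely naming a late one. The payment and the bonus are produced by shifting probability towards suitable deterministic assignments.

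\begin{Lemma}\label{lem:second}
Fix $f$ and $\varepsilon>0$. To each profile $s$ of second choices one can assign a feasible state $\sigma(s)=(x(s),g(s))$ for the set of all unsettled students, so that the following hold.
\begin{enumerate}
\item All guarantees are positive, and $|x_i(s)-x_i^1(f)|<\varepsilon$ for all $i$.
\item If $s'$ differs from $s$ exactly in the second choice of student $i$, then
\[
x_i(s')<x_i(s)\qquad\text{or}\qquad h_{is_i}(\sigma(s'))<x_i(s)+g_i(s).
\]
\item The map $s\mapsto\sigma(s)$ commutes with the permutations of $N$ that preserve types and first choices.
\end{enumerate}
\end{Lemma}

\begin{proof}
Appendix~\ref{app:second}.
\end{proof}

We fix such a map for one profile $f$ in each orbit of the type-preserving permutations, and obtain the maps for the other profiles by permuting. Part 3 makes this well defined.

\subsection{The rest of the ranking}

Given $(f,s)$, let $\lambda^2$ maximise the sum of the second-choice probabilities over $X(\sigma(s))$. Here and below, ties are broken by taking the maximiser of least Euclidean norm. Call an unsettled student \emph{flexible} if $\lambda^2_i(\{f_i,s_i\})<1$.

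Fix an injective map $\theta$ from the rankings of $P$ to the interval $(1,1+\eta)$. Define the lottery $\lambda^3$ by
\begin{equation}\label{eq:tilt}
\lambda^3(\mu)\ \propto\ \lambda^2(\mu)\prod_{\substack{i\text{ flexible}\\ \mu(i)=s_i}}\theta(\succ_i).
\end{equation}
Finally, consider the lotteries on $\T$ with the same first-choice and second-choice probabilities as $\lambda^3$. The outcome $\Phi(\succ)$ is the one among them which maximises the total expected Borda score. The Borda score of a project for a student is the number of projects she ranks below it.

\section{Limits of the theorem}\label{sec:limits}

The fairness property of PS cannot be obtained in every market.

\begin{Prop}\label{prop:envy}
There is a market with two students of the same type and four projects in which no mechanism is ordinally efficient, envy-free and weakly strategy-proof.
\end{Prop}

\begin{proof}
Appendix~\ref{app:envy}.
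\end{proof}

With closing projects, properties 1 and 4 of Theorem~\ref{th:main} can even force strict envy.

\begin{Ex}
There are two students. Project $a$ either closes or takes both, and $b$ and $c$ take at most one each. Student $1$ ranks $bac$ and student $2$ ranks $abc$. Both prefer $(a,a)$ to $(c,b)$, so an efficient lottery mixes $(a,a)$ and $(b,c)$. If student $1$ has any chance of her first choice, then her distribution strictly dominates that of student $2$ for $\succ_2$. Random Priority has the same defect here.
\end{Ex}

Our proof uses that the feasible distributions come from lotteries over deterministic assignments. To see that this matters, define a \emph{fractional market} by a non-empty polytope of row-stochastic $N\times P$ matrices. A mechanism selects a matrix in the polytope, and efficiency is judged within the polytope. Non-integer quotas give one class of fractional markets.

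\begin{Prop}\label{prop:fractional}
There is a fractional market with two students, invariant under exchanging them, in which no mechanism is ordinally efficient, is weakly strategy-proof and treats equals equally.
\end{Prop}

\begin{proof}
Appendix~\ref{app:fractional}.
\end{proof}

Compared with the impossibility result of \citet{bojko}, this needs a weaker fairness axiom but uses constraints more general than quotas.

\section{Bundles and peers}\label{sec:ext}

Since $\D$ is arbitrary, a project may stand for any outcome that a student ranks.

Suppose that students receive several objects and rank \emph{bundles} strictly, with any pattern of complementarities. Take $P$ to be the set of bundles and $\D$ the set of allocations that respect the supplies. Theorem~\ref{th:main} gives an anonymous, ordinally efficient and weakly strategy-proof mechanism which never exceeds a supply. Dominance here refers to the ranking of bundles. There is no conflict with \citet{kojima} or \citet{ak}, who compare expected quantities of single objects.

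Suppose instead that a student ranks pairs consisting of a project and the composition of its group, that is, the number of its members of each type. Take these pairs as the elements of $P$. Exchanging two students of the same type changes no composition, so they remain interchangeable and the theorem applies. This covers preferences over group size. Preferences over named peers can also be encoded, but students are then generally not interchangeable, and our anonymity axiom loses its force.

\section{Conclusion}\label{sec:concl}

Under strict preferences, no constraint on realised assignments makes ordinal efficiency, weak strategy-proofness and anonymity among interchangeable students incompatible. In particular, the three can be combined when projects may close. The statement becomes false if anonymity is replaced by envy-freeness, or if arbitrary linear constraints on probabilities are allowed.

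Three questions remain. Can the mechanism respect symmetries that also rename projects, as neutrality and preferences over named peers would require? How large a first-choice probability can be guaranteed to everyone? For which constraints can a mechanism with these properties be computed in polynomial time?

\appendix
\section*{Proofs}

\section{Lemma~\ref{lem:first}}\label{app:first}

Part 1 holds because $\lambda^1$ has support $\T$ and each student receives her first choice in some tight assignment.

For part 2, note that $\sum_i w_i\lambda'_i(f_i)$ is the expected final value under $\lambda'$. It is at most $W$, with equality exactly when $\lambda'$ is a lottery on $\T$. The same sum for $\lambda$ equals $W$, and all weights are positive. The claim follows.

We turn to part 3. Primes refer to the profile $f'$. By part 2, $\lambda'$ is a lottery on $\T'$. Put $D=|\D|$. The exponents \eqref{eq:exponents} increase strictly in $r$, and for $\delta<1$ the normalising constant of $\lambda^1$ lies between $1$ and $D$. Hence
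\begin{equation}\label{eq:lower}
x^1_j(f)\ge\delta^{e_r}/D\ge\delta^{e_{R+1}}/D\qquad\text{if }w_j=t_r,
\end{equation}
and likewise at $f'$. An assignment in $\T'$ of date at least $t_r$ gives $f'_j$ to some student $j$ with $w'_j\ge t_r$. Such a student has $x^1_j(f')\le D\delta^{e'_r}$. Therefore
\begin{equation}\label{eq:upper}
\lambda'\big(\{\mu\in\T':\mu\text{ has date greater than }t_r\}\big)\le nD\,\delta^{e'_{r+1}}\qquad(0\le r\le R).
\end{equation}
To compare exponents, read them in base $M$. The numbers $k_q+1$ are digits between $1$ and $M-1$. We distinguish three cases.

\smallskip
\textbf{Case 1:} $W>W'$. An assignment in $\T$ of date $1$ has $|H(\mu)|=W$. It must give $f_i$ to $i$, since otherwise $H(\mu)\subseteq H'(\mu)$. Thus $1-x_i^1(f)\le D\delta^{e_1}$. On the other hand,
\[
1-\lambda'_i(f_i)\ge\lambda'_i(f'_i)\ge\delta^{e'_{R+1}}/D.
\]
Since $e_1>e'_{R+1}$, the claim holds for small $\delta$.

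\smallskip
\textbf{Case 2:} $W<W'$. By the same argument, every assignment in $\T'$ of date $1$ gives $f'_i$ to $i$. So $\lambda'_i(f_i)\le nD\delta^{e'_1}$ by \eqref{eq:upper}. Since $e'_1>e_{R+1}$, the claim follows from \eqref{eq:lower} for small $\delta$.

\smallskip
\textbf{Case 3:} $W=W'$. Let $t_r$ be the smallest element of
\[
\{w_i\}\cup\big\{\min(w_j,w'_j):j\in N,\ w_j\neq w'_j\big\}.
\]
Up to and including time $t_r$, all weights agree in the two processes. Also $k_q=k'_q$ for $q<r$.

No assignment in $\T'$ of date at most $t_r$ gives $f_i$ to $i$. Indeed, such an assignment would have $H(\mu)=H'(\mu)\cup\{i\}$ with $i\notin H'(\mu)$, so its value under $f$ at time $t_r$ would exceed $W$. By \eqref{eq:upper},
\[
\lambda'_i(f_i)\le nD\,\delta^{e'_{r+1}}.
\]
If $w_i=t_r$, the claim follows from \eqref{eq:lower}, because $e_r=e'_r<e'_{r+1}$.

Suppose that $w_i>t_r$. An assignment in $\T$ of date at most $t_r$ does not give $f_i$ to $i$. It therefore has $H(\mu)\subseteq H'(\mu)$ and is also tight under $f'$ at time $t_r$. So every student with $w_j=t_r$ has $w'_j=t_r$. By the definition of $t_r$, some student must then have $w'_j=t_r<w_j$. Hence $k'_r>k_r$, which gives $e'_{r+1}>e_{R+1}$. The claim again follows from \eqref{eq:lower}.

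\smallskip
The exponents are integers, so any $\delta<1/(nD^2)$ works in all cases. \qed

\section{Lemma~\ref{lem:second}}\label{app:second}

We use three elementary facts about states.
\begin{itemize}
\item Convex combinations of feasible states are feasible.
\item Adding guarantees for further students cannot increase $h_{ip}$.
\item The function $h_{ip}$ is upper semicontinuous on feasible states. Indeed, if $\sigma^k\to\sigma$, every limit point of lotteries $\lambda^k\in X(\sigma^k)$ lies in $X(\sigma)$.
\end{itemize}
For a lottery $q$ on $\T$, we write $[q]$ for the feasible state whose entries are the first-choice and second-choice probabilities of $q$. The set of students with guarantees will be clear from the context. We identify an assignment with the lottery concentrated on it.

A \emph{class} is a maximal set of unsettled students with the same type and first choice. Permuting the members of a class maps $\T$ onto itself. A \emph{question} consists of a class and a project $p$ which is a possible second choice for its members. We ask the questions in a fixed order. The members of the class whose second choice is $p$ answer yes, and from then on they are \emph{served}.

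Consider one question. Let $S$ be the set of students served earlier, and let $C$ be the set of members of the class who are not in $S$. Let $G$ be the group of permutations of $N$ which preserve types, first choices and all earlier answers. It preserves $C$ and contains every permutation of $C$. For $Y\subseteq C$, let $G_Y$ be the subgroup that preserves $Y$. For a student $i$ with a guarantee in a state $\sigma$, write $z_i(\sigma)=x_i(\sigma)+g_i(\sigma)$.

\begin{Lemma}\label{lem:step}
Suppose $C\neq\emptyset$. Let $\sigma$ be a feasible $G$-invariant state for $S$, and let $\varepsilon>0$. For each $Y\subseteq C$ there is a feasible state $\sigma_Y$ for $S\cup Y$, in which the members of $Y$ have second choice $p$ and positive guarantees, such that the following hold. The entries which $\sigma_Y$ shares with $\sigma$ are within $\varepsilon$ of those of $\sigma$. The map $Y\mapsto\sigma_Y$ commutes with $G$. For all $i\in Y$,
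\begin{enumerate}
\item[(a)] $x_i(\sigma_Y)<x_i(\sigma_{Y\setminus i})$;
\item[(b)] $z_i(\sigma_Y)=1$ or $z_i(\sigma_Y)>h_{ip}(\sigma_{Y\setminus i})$.
\end{enumerate}
\end{Lemma}

\begin{proof}
First move $\sigma$ slightly towards $[q]$, where $q$ is uniform on $\T$. We may thus assume that $X(\sigma)$ contains a lottery with support $\T$. Let $a$ be the common first choice of the members of $C$, and let $\xi$ be their common first-choice probability in $\sigma$. Then $0<\xi<1$.

For a set $Y\subseteq C$ of size $m\ge1$ and a lottery $q$, put
\[
A_Y(q)=\frac1m\sum_{j\in Y}q_j(a),\qquad B_Y(q)=\frac1m\sum_{j\in Y}q_j(\{a,p\}).
\]
Averaging $q$ over $G_Y$ preserves these two numbers and makes them the probabilities of every member of $Y$. Let $y_m$ be the maximum of $B_Y$ over $X(\sigma)$, and let $\beta_Y$ be a $G_Y$-invariant maximiser. By symmetry, $y_m$ depends only on $m$. The lottery with full support shows that $y_m>\xi$, and $\beta_Y$ shows that $y_{m-1}\ge y_m$ for $m\ge2$.

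Let $\bar\sigma_Y$ be the state $\sigma$ together with the guarantee $y_m-\xi$ for each member of $Y$. It is feasible, because it is satisfied by $\beta_Y$. Put $\bar\sigma_\emptyset=\sigma$. For $i\in Y$ we have
\begin{equation}\label{eq:leftover}
h_{ip}(\bar\sigma_{Y\setminus i})\le y_m,\qquad\text{with strict inequality if }m\ge2\text{ and }y_m<y_{m-1}.
\end{equation}
For $m=1$ this is the definition of $y_1$. For $m\ge2$ it follows from $(m-1)y_{m-1}+h_{ip}(\bar\sigma_{Y\setminus i})\le my_m$.

Call a feasible $G_Y$-invariant state for $S\cup Y$ \emph{good} if every $i\in Y$ has
\[
x_i<\xi,\qquad\text{and either}\quad z_i=1\quad\text{or}\quad z_i>h_{ip}(\bar\sigma_{Y\setminus i}).
\]
If $\sigma_Y$ is good, then (a) and (b) hold as soon as $\sigma_{Y\setminus i}$ is close enough to $\bar\sigma_{Y\setminus i}$.

\medskip
\textbf{Step 1: good states close to $\bar\sigma_Y$.} Suppose that a lottery $q$ on $\T$ satisfies $A_Y(q)<\xi$ and one of the conditions
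\begin{equation}\label{eq:direction}
B_Y(q)=1,\qquad B_Y(q)>y_m,\qquad m\ge2\text{ and }y_m<y_{m-1}.
\end{equation}
Average $q$ over $G_Y$. By \eqref{eq:leftover}, the state $(1-\rho)\bar\sigma_Y+\rho[q]$ is then good for all small $\rho>0$. We show that such a $q$ exists, with two exceptions in which $Y=C$.

If some assignment in $\T$ gives $p$ to all of $Y$, take it as $q$. This covers $m=1$. Assume from now on that there is no such assignment, so that $m\ge2$.

\smallskip
\emph{Case 1:} $y_m<y_{m-1}$. If some $\mu\in\T$ has $A_Y(\mu)<\xi$, take it as $q$. Otherwise $A_Y=\xi$ on all of $\T$, because a lottery with support $\T$ has $A_Y=\xi$. In every tight assignment, some members of $Y$ then receive $a$ and some do not. If there were a student $k\in C\setminus Y$, exchanging her with a suitable member of $Y$ would change $A_Y$. So $Y=C$. We call this \emph{exception A}.

\smallskip
\emph{Case 2:} $y_m=y_{m-1}$. Then $\beta=\beta_Y$ maximises $B_{Y\setminus i}$ over $X(\sigma)$ for every $i\in Y$. Say that a member of $C$ is \emph{out} if she receives neither $a$ nor $p$.

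Since $y_m>\xi$, some assignment $\mu$ in the support of $\beta$ gives $p$ to some $i\in Y$. No $j\in Y$ is out in $\mu$. Otherwise, exchanging $i$ and $j$ in $\mu$ would keep the lottery in $X(\sigma)$ and increase $B_{Y\setminus i}$. Hence $B_Y(\mu)=1$. Not all of $Y$ receive $p$, so some member of $Y$ receives $a$. By invariance, for all distinct $i,j\in Y$ the support of $\beta$ contains an assignment $\mu^{ij}$ with
\begin{equation}\label{eq:mixed}
\mu^{ij}(i)=p,\qquad\mu^{ij}(j)=a,\qquad B_Y(\mu^{ij})=1.
\end{equation}
If $Y=C$, we call this \emph{exception B}. Otherwise fix $k\in C\setminus Y$.

Some assignment $\nu$ in the support of $\beta$ gives $a$ to $k$ but not to some $j\in Y$. For if not, the event that $k$ receives $a$ is contained in the corresponding event for each member of $Y$. All these events have probability $\xi$, so they coincide. This contradicts \eqref{eq:mixed}.

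We claim that $\nu(j)=p$. Suppose instead that $j$ is out in $\nu$, and choose $i\in Y\setminus j$. With the same small probability, exchange $j$ and $k$ in $\nu$, and exchange $i$ and $j$ in $\mu^{ij}$. Student $j$ keeps her probability of $a$ and gains probability of $p$. The other members of $Y\setminus i$ are unaffected. Student $i$ gains as much probability of $a$ as $k$ loses. Averaging over the exchange of $i$ and $k$ therefore gives a lottery in $X(\sigma)$ with a larger value of $B_{Y\setminus i}$. This is a contradiction.

Now exchange $j$ and $k$ in $\nu$ alone. This turns $\beta$ into a lottery with $A_Y<\xi$ and $B_Y=y_m$. Mixing in a small amount of $\mu$ gives a lottery $q$ with $A_Y(q)<\xi$ which satisfies the first or second condition in \eqref{eq:direction}.

\medskip
\textbf{Step 2: choice of the states.} We choose $\sigma_Y$ for one set $Y$ of each size, in decreasing order of size, and obtain the other states by permuting. Each $\sigma_Y$ is taken so close to $\bar\sigma_Y$ that the $\varepsilon$-bound holds and the new guarantees are positive.

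Suppose that neither exception occurs. Choose $\sigma_C$ good. For each smaller positive size, choose a good state which is close enough to $\bar\sigma_Y$ for (a) and (b) to hold at the size above. End with $\sigma_\emptyset=\sigma$.

In exception A, put $\sigma_C=\bar\sigma_C$. Choose $\sigma_{C\setminus i}$ good and so close to $\bar\sigma_{C\setminus i}$ that (b) holds for $Y=C$. This is possible because \eqref{eq:leftover} is strict. Every lottery on $\T$ has $A_C=\xi$, and the members of $C\setminus i$ have $x_j(\sigma_{C\setminus i})<\xi$. Hence $x_i(\sigma_{C\setminus i})>\xi$, which is (a). Continue as before.

In exception B, let $m=|C|$ and $y=y_m=y_{m-1}$. Fix $i\in C$. For small $\kappa>0$, let $\sigma'$ agree with $\bar\sigma_{C\setminus i}$ except that
\[
x_i=\xi+\kappa,\qquad x_j=\xi-\frac{\kappa}{m-1},\qquad g_j=y-x_j\qquad(j\in C\setminus i).
\]
This state is feasible. To see this, start from $\beta_C$, exchange $i$ and $j$ in $\mu^{ij}$ with probability $\kappa$ for one $j$, and average over the permutations of $C\setminus i$. Moreover $h_{ip}(\sigma')\le y$. Otherwise some lottery in $X(\sigma')$ would have $B_C>y$, and its average over the permutations of $C$ would lie in $X(\sigma)$.

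Let $q$ be the average of $\mu^{ij}$ over $G$, so that $B_C(q)=1$. Put
\[
\sigma_C=(1-\rho)\bar\sigma_C+\rho[q],\qquad \sigma_{C\setminus i}=(1-\rho')\sigma'+\rho'[q],
\]
with $0<\rho<\kappa$. Then $x_i(\sigma_C)<\xi+\kappa$, and $z_i(\sigma_C)$ equals $1$ or exceeds $y$. So (a) and (b) hold for $Y=C$ once $\rho'>0$ is small enough. For small $\rho'$, each $j\in C\setminus i$ has $x_j(\sigma_{C\setminus i})<\xi$, and $z_j(\sigma_{C\setminus i})$ equals $1$ or exceeds $y_{m-1}$. By \eqref{eq:leftover}, $\sigma_{C\setminus i}$ is good. Continue as before.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:second}}

We prove the following claim by induction on the number of questions left.

\begin{quote}
Given the answers so far, a feasible $G$-invariant state $\sigma$ with positive guarantees for the served students, and $\varepsilon>0$, one can assign a feasible final state to each profile $s$ consistent with these answers. The assignment commutes with $G$, all guarantees are positive, and the entries of $\sigma$ change by less than $\varepsilon$. Part 2 of the lemma holds for all consistent pairs $s,s'$.
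\end{quote}

The lemma is the case with no answers and $\sigma=x^1(f)$. If no question is left, keep $\sigma$. If $C=\emptyset$, pass to the next question.

Otherwise apply Lemma~\ref{lem:step} with a tolerance below $\varepsilon/2$ which keeps the old guarantees positive. If $Y$ is the set of students who answer yes, move to $\sigma_Y$. Then apply the induction hypothesis with a tolerance $\varepsilon_{|Y|}<\varepsilon/2$. We do this for one set of each size and extend by $G$. The tolerances are chosen in increasing order of $|Y|$, subject to the requirements below.

Pairs of profiles with the same set $Y$ are covered by the induction hypothesis. In any other pair, one profile $s^+$ has $s^+_i=p$ and a set $Y\ni i$. The other profile $s^-$ has the set $Y\setminus i$.

By (a), for small tolerances we have $x_i(s^+)<x_i(s^-)$. This is part 2 when $s=s^-$ and $s'=s^+$. For the opposite order we need
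\begin{equation}\label{eq:late}
h_{ip}(\sigma(s^-))<x_i(s^+)+g_i(s^+).
\end{equation}
If $z_i(\sigma_Y)>h_{ip}(\sigma_{Y\setminus i})$, this holds for small tolerances, by the second and third facts above. Otherwise (b) gives $z_i(\sigma_Y)=1$, so the right side of \eqref{eq:late} exceeds $1-2\varepsilon_{|Y|}$. The left side is at most $1-g_i(s^-)$, because $s_i^-\notin\{f_i,p\}$. The finitely many final states that follow sets of size $|Y|-1$ have already been chosen, and their guarantees are positive. We take $2\varepsilon_{|Y|}$ smaller than all of these guarantees. This proves \eqref{eq:late}. \qed

\section{Theorem~\ref{th:main}}\label{app:main}

Every step of the mechanism commutes with type-preserving permutations, so $\Phi$ is anonymous.

\subsubsection*{The parameters}

Fix $\delta$ as in Lemma~\ref{lem:first}. There are finitely many profiles, and the set of lotteries is compact. By part 3 of that lemma, we can therefore choose $\varepsilon$ with the following property. Suppose that $f$ and $f'$ differ exactly at $i$, and that the first-choice probabilities of lotteries $\lambda$ and $\lambda'$ are within $2\varepsilon$ of $x^1(f)$ and $x^1(f')$ respectively. Then
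\begin{equation}\label{eq:robust}
\lambda'_i(f_i)<\lambda_i(f_i).
\end{equation}
We also take $2\varepsilon$ smaller than every $x^1_i(f)$. Fix the states given by Lemma~\ref{lem:second} for this $\varepsilon$.

As $\eta\to0$, the lottery $\lambda^3$ tends to $\lambda^2$ at each profile. Hence every limit point of $\Phi(\succ)$ lies in $X(\sigma(s))$. For small $\eta$, the first-choice probabilities of $\Phi(\succ)$ are thus within $2\varepsilon$ of $x^1(f)$. In particular they are positive, which is property 4.

The inequalities in part 2 of Lemma~\ref{lem:second} are strict. So for small $\eta$ the following also holds. If $\succ$ and $\succ'$ have the same first choices, and their second choices $s$ and $s'$ differ exactly at $i$, then
\begin{equation}\label{eq:loss}
\Phi_i(\succ')(f_i)<\Phi_i(\succ)(f_i)\qquad\text{or}\qquad\Phi_i(\succ')(\{f_i,s_i\})<\Phi_i(\succ)(\{f_i,s_i\}).
\end{equation}
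Fix such an $\eta$.

We use one observation in both parts below. For any lottery, $\lambda_i(f_i)$ is the probability of the upper contour set at $f_i$, since better projects are never feasible for $i$. Likewise, for a lottery on $\T$, $\lambda_i(\{f_i,s_i\})$ is the probability of the upper contour set at $s_i$.

\subsubsection*{The mechanism is ordinally efficient}

Let $\lambda=\Phi(\succ)$. Suppose that $\lambda'$ strictly dominates $\lambda$ for some students and agrees with it for the others. Then $\lambda'_i(f_i)\ge\lambda_i(f_i)$ for all $i$. By part 2 of Lemma~\ref{lem:first}, $\lambda'$ is a lottery on $\T$ with the same first-choice probabilities as $\lambda$. It follows that $\lambda'_i(s_i)\ge\lambda_i(s_i)=\lambda^3_i(s_i)$ for every unsettled student.

The lotteries $\lambda^2$ and $\lambda^3$ have the same support. Hence $\lambda^2+\rho(\lambda'-\lambda^3)$ is a lottery for small $\rho>0$, and it belongs to $X(\sigma(s))$. Since $\lambda^2$ maximises the sum of the second-choice probabilities on that set, $\lambda'_i(s_i)=\lambda^3_i(s_i)$ for every unsettled student.

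Thus $\lambda'$ was a candidate in the last step of the mechanism. Its total expected Borda score is strictly larger than that of $\lambda$, a contradiction.

\subsubsection*{The mechanism is weakly strategy-proof}

Let student $i$ have the ranking $\succ_i$ and report $\succ'_i\,\neq\,\succ_i$.

\smallskip
\textbf{Case 1:} Her first choice changes. By \eqref{eq:robust}, she receives her true first choice with strictly smaller probability.

\smallskip
\textbf{Case 2:} Her first choice is unchanged and her second choice changes. Then $\T$ and the second choices of the others are unchanged. By \eqref{eq:loss}, she strictly loses probability on one of her upper contour sets.

\smallskip
\textbf{Case 3:} The pair $(f,s)$ is unchanged. Then so are $\lambda^2$ and the set of flexible students.

If $i$ is settled, she receives $f_i$ for sure under both reports. If she is unsettled but not flexible, then $\lambda^3$ is unchanged and gives her $f_i$ or $s_i$ for sure. The last step preserves these probabilities, so her distribution is again the same.

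Suppose that she is flexible. By \eqref{eq:tilt}, her probabilities of $f_i$, of $s_i$ and of all other projects are proportional to $(c_1,\theta c_2,c_3)$. Here $\theta$ is the factor attached to her report, and $c_1,c_2,c_3$ are the same for both reports. They are positive, because her first-choice probability and her guarantee are positive and she is flexible. Her probabilities of $f_i$ and of $\{f_i,s_i\}$ are
\[
\frac{c_1}{c_1+\theta c_2+c_3}\qquad\text{and}\qquad 1-\frac{c_3}{c_1+\theta c_2+c_3}.
\]
The first decreases strictly in $\theta$ and the second increases strictly. Since $\theta(\succ'_i)\neq\theta(\succ_i)$, the misreport strictly lowers one of them.

\smallskip
In no case does the misreport strictly dominate the truthful outcome. \qed

\section{Proposition~\ref{prop:envy}}\label{app:envy}

Let $\D=\{(a,b),(b,a),(c,d),(d,c)\}$, and suppose that a mechanism has all three properties. We write a profile as a pair of rankings. In each profile below both students prefer $(a,b)$ to $(c,d)$, so $(c,d)$ has probability zero.

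Consider the profiles
\[
(acdb,\ cabd),\qquad(acdb,\ cbad),\qquad(abdc,\ cbad).
\]
In the first two, both students prefer $(d,c)$ to $(b,a)$. In the third, both prefer $(a,b)$ to $(b,a)$. So all three lotteries mix $(a,b)$ and $(d,c)$. In the first profile, $\{a,c\}$ is an upper contour set for both students, and envy-freeness forces equal probabilities. Throughout, student $1$ ranks $a$ above $d$ and student $2$ ranks $c$ above $b$. Weak strategy-proofness therefore forces the same lottery at all three profiles. In particular, student $2$ receives $\frac12b+\frac12c$ at $(abdc,\ cbad)$.

At $(abcd,\ cabd)$, student $2$ never receives $d$. By envy-freeness neither does student $1$, so only $(a,b)$ and $(b,a)$ occur. Envy-freeness then gives both students $\frac12a+\frac12b$.

Finally consider $(abdc,\ cabd)$. Student $2$ does not envy student $1$ on $\{c,a\}$, so $(a,b)$ has probability at most $1/2$. Student $1$ can obtain $\frac12a+\frac12b$ by reporting $abcd$, and this equals or strictly dominates her outcome. By weak strategy-proofness it is her outcome, so student $2$ also receives $\frac12a+\frac12b$. By reporting $cbad$, student $2$ obtains $\frac12b+\frac12c$, which strictly dominates this. We have a contradiction. \qed

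\section{Proposition~\ref{prop:fractional}}\label{app:fractional}

Let $V=\{-\frac23,-\frac16,\frac13,\frac12,\frac56\}$, and let $\Delta$ be the triangle of points $(\alpha,\beta)$ with $\beta\ge0$ and $|\alpha|\le1-\beta$. For $v\in V$ put
\[
U_1^v=\alpha+v\beta,\qquad U_2^v=-\alpha+v\beta.
\]
These functions take values in $[-1,1]$ on $\Delta$.

For an integer $K\ge1$, the projects are the triples $(v,\pm,k)$ with $v\in V$ and $1\le k\le K$. The feasible matrices are indexed by $\Delta$. Student $i$ receives $(v,\pm,k)$ with probability $(1\pm U_i^v)/(10K)$. These matrices form a polytope, and exchanging the students changes the sign of $\alpha$.

For each $v\in V$, fix a ranking of the following form, which we call report $v$. The $K$ projects $(v,+,k)$ come first and the $K$ projects $(v,-,k)$ come last. In between, each project $(v',+,k)$ with $v'\neq v$ is followed immediately by $(v',-,k)$. Up to an additive constant and the factor $1/(10K)$, the probability of a non-empty proper upper contour set is either $jU_i^v$ with $1\le j\le K$, or $KU_i^v+U_i^{v'}$. Hence an increase of more than $2/K$ in $U_i^v$ implies strict dominance for this ranking.

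Suppose that a mechanism with the three properties exists for every $K$. Pass to a subsequence along which the outcomes in $\Delta$ converge at all profiles in $V^2$. The limit outcomes have three properties.
\begin{enumerate}
\item[(i)] A student $i$ whose true report is $v$ cannot increase $U_i^v$ by another report in $V$.
\item[(ii)] At $(v,v')$, no point of $\Delta$ strictly increases both $U_1^v$ and $U_2^{v'}$.
\item[(iii)] At $(v,v)$ we have $\alpha=0$.
\end{enumerate}
A move in the direction $(\frac{v'-v}{2},1)$ changes both utilities at the rate $\frac{v+v'}2$, and $|v'-v|<2$. By (ii), the outcome has $\beta=0$ if $v+v'<0$, and $|\alpha|=1-\beta$ if $v+v'>0$.

Let student $2$ report $-\frac23$. The reports $-\frac23$ and $\frac12$ of student $1$ both give $\beta=0$. By (i) and (iii), both give the point $(0,0)$. At $(\frac56,-\frac23)$, property (i) for the true report $\frac12$ gives $\alpha+\beta/2\le0$. Hence $\alpha=\beta-1$ and $\beta\le\frac23$ at this profile.

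So against the report $\frac56$, student $2$ with true report $-\frac16$ can secure the utility $1-\frac76\cdot\frac23=\frac29$. The outcome at $(\frac56,-\frac16)$ must therefore also have $\alpha=\beta-1$ and $\beta\le\frac23$. There student $1$ has utility at most $\frac{11}{6}\cdot\frac23-1=\frac29$.

The outcome at $(-\frac16,-\frac16)$ is $(0,0)$. By (i), the outcome at $(\frac13,-\frac16)$ satisfies $\alpha+\beta/3\ge0$. So either $\alpha=1-\beta$, or $\alpha=\beta-1$ and $\beta\ge\frac34$. In both cases $\alpha+\frac56\beta\ge\frac38>\frac29$. Thus at $(\frac56,-\frac16)$ student $1$ gains by reporting $\frac13$, contrary to (i). \qed

\end{document}
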